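# Facial Reduction and the Number of Surrogate Constraints in Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Surrogate duality replaces a system of constraints by one aggregated inequality, and it can fail without a constraint qualification. We determine what is gained by using $k$ aggregated inequalities. Let the objective be upper semicontinuous and quasiconvex, and let the constraint map be continuous with values in a separable normed space. Assume that every aggregated constraint is explicitly quasiconvex, as it is for convex constraints. We prove that $k$ surrogate constraints give exactly the same dual bound as $k-1$ steps of facial reduction followed by one surrogate constraint. For finitely many convex analytic inequalities on $\mathbb R^n$, and for linear equations over a facially exposed cone in $\mathbb R^n$, the least $k$ giving strong duality for all such objectives is $d$ or $d+1$, where $d$ is the singularity degree. We give a criterion for each case. For finitely many differentiable convex inequalities on a Banach space, with a feasible point interior to the ground set, the constraint qualifications S-CCCQ and S-BCQ of Suzuki and Kuroiwa coincide and have an explicit geometric description. For a linear matrix inequality over a spectrahedron, S-CCCQ encodes the nonsingularity of bilinear maps, and deciding it is complete for the universal theory of the reals.

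**Key words:** *surrogate duality, quasiconvex programming, constraint qualification, facial reduction, singularity degree, nonsingular bilinear map.*

**Mathematics Subject Classification:** *90C26, 90C46, 90C22, 90C60.*

## 1 Introduction

Duality theorems for constrained problems usually rest on a constraint qualification. For quasiconvex objectives the natural dual is the surrogate dual, in which the constraints are aggregated into one inequality [7, 8, 12, 16]. For convex constraints, Suzuki and Kuroiwa [21] characterized surrogate strong duality for all upper semicontinuous (usc) quasiconvex objectives by a closed cone condition, S-CCCQ. They characterized min-max duality for continuous convex objectives by a normal cone condition, S-BCQ. In [22] they showed that S-CCCQ also characterizes min-max duality for usc quasiconvex objectives. They also separated these conditions from one another, and from the Lagrangian condition CCCQ [9], by examples with infinitely many constraints.

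These results leave three questions open. How much stronger than Lagrange duality is surrogate duality? How many aggregated inequalities are needed when one is not enough? Can S-CCCQ be verified from the data, without examining every objective? Duals with several surrogate constraints were discussed by Glover [7] and developed for mixed-integer problems by Müller et al. [14]. We know of no earlier determination of the number needed for convex constraints.

A different remedy for degenerate constraints is facial reduction [1, 4, 11]. It shrinks the ground set until Lagrange duality holds. The number of steps, the singularity degree, governs error bounds for semidefinite and convex quadratic systems [20, 24].

In this paper, we show that the two remedies are the same. Our main result, Theorem 3.4, says that each additional surrogate constraint is worth exactly one step of facial reduction, objective by objective. It holds for continuous constraints with values in a separable normed space whose aggregations are all explicitly quasiconvex. That facial reduction restores duality is classical for convex data. The new point is the converse: no choice of $k$ surrogate constraints does better, even if it depends on the objective.

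This converse gives lower bounds. For finite convex analytic systems on $\mathbb R^n$ and for semidefinite programs in standard form, the number of surrogate constraints needed is the singularity degree or one more. We then turn to the third question. For finite differentiable convex systems with a feasible point interior to the ground set, we give a geometric test for S-CCCQ. For semidefinite constraints, we show that deciding S-CCCQ is $\forall\mathbb R$-complete. In contrast, Pataki [15] proved that its Lagrangian counterpart has short certificates for both answers.

Section 2 fixes the notation, and Section 3 proves the reduction theorem. Section 4 determines the least number of surrogate constraints for the two classes above. Section 5 treats the verification of S-CCCQ, and Section 6 contains comparisons and examples.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces, $K\subset Y$ is a closed convex cone, and $K^+\subset Y^*$ is its positive polar cone. The ground set $C\subset X$ is closed and convex, $g:X\to Y$ is continuous, and
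$$A=C\cap g^{-1}(-K)\neq\emptyset .$$
We write $\lambda g$ for $\lambda\circ g$. The map $g$ is $K$-convex if $\lambda g$ is convex for each $\lambda\in K^+$.

A quasiconvex function $\varphi$ is *explicitly quasiconvex* if $\varphi(y)<\varphi(x)$ implies $\varphi(z)<\varphi(x)$ for every $z$ in the open segment $(x,y)$. Our standing assumption is the following.

**(Q)** For each $\lambda\in K^+$, the function $\lambda g$ is explicitly quasiconvex on $C$.

Every $K$-convex map satisfies (Q). Example 6.1 gives a nonconvex one.

For $\Lambda=(\lambda_1,\dots,\lambda_k)\in(K^+)^k$, put
$$B_\Lambda=\{x\in C\mid \lambda_ig(x)\le0,\ i=1,\dots,k\},\qquad B_\emptyset=C .$$
These sets are closed and convex, and their intersection is $A$. For $k\ge1$, consider the equality
$$\inf_{x\in A}f(x)=\max_{\Lambda\in(K^+)^k}\ \inf_{x\in B_\Lambda}f(x). \tag{2.1}$$
We say that $(\mathrm{SD}_k)$ holds if (2.1) holds for every usc quasiconvex $f:X\to\overline{\mathbb R}$. We say that $(\mathrm{MD}_k)$ holds if (2.1) holds for every $f\in X^*$ that attains its minimum on $A$.

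The letter $\ell$ always denotes a continuous affine function on $X$. For a closed convex set $D$ with $A\subset D\subset C$, define
$$E(D)=\{\ell\mid \ell\le0\text{ on }D\},$$
$$L(D)=\{\ell\mid \ell\le\lambda g\text{ on }D\text{ for some }\lambda\in K^+\},$$
$$S(D)=\bigcup_{\lambda\in K^+}E\big(\{x\in D\mid\lambda g(x)\le0\}\big).$$
Then $E(D)\subset L(D)\subset S(D)\subset E(A)$, and $L(D)$ is a convex cone. We say that $\ell$ *supports* $A$ if $\ell\in E(A)$ and $\ell$ vanishes at some point of $A$. The system satisfies

- *CCCQ over $D$* if $L(D)=E(A)$;
- *S-CCCQ over $D$* if $S(D)=E(A)$;
- *S-BCQ over $D$* if $S(D)$ contains every $\ell$ that supports $A$.

We omit "over $D$" when $D=C$. Identifying $v-\alpha$ with $(v,\alpha)$ turns $E(D)$ into $\operatorname{epi}\delta_D^*$. Thus, for $K$-convex $g$, these are the conditions of [9, 21, 22]. The next lemma is proved in [21] for $K$-convex $g$, and it persists under (Q).

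**Lemma 2.1.** *Consider the equality*
$$\inf_{A}f=\max_{\lambda\in K^+}\inf\{f(x)\mid x\in D,\ \lambda g(x)\le0\}.$$
*It holds for all usc quasiconvex $f$ if and only if S-CCCQ holds over $D$. It holds for all $f\in X^*$ attaining their minimum on $A$ if and only if S-BCQ holds over $D$.*

*Proof.* Necessity follows by taking for $f$ the linear part of $-\ell$. Sufficiency in the second statement follows by taking $\ell=\min_Af-f$.

For the first statement, $U=\{f<\inf_Af\}$ is open, convex and disjoint from $A$. If $U$ is empty, take $\lambda=0$. Otherwise, some $\ell\in E(A)$ is positive on $U$. A multiplier witnessing $\ell\in S(D)$ then excludes all points of $U$. □

We use three classical results.

**Lemma 2.2.**

(i) ([18, Theorem 20.2]) *Let $P,Z\subset\mathbb R^k$ be disjoint nonempty convex sets, with $P$ polyhedral. Then they are separated by a hyperplane that does not contain $Z$.*

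(ii) (Slater's theorem) *Let $f,\varphi$ be real-valued convex functions on a convex set $D$, with $\varphi<0$ at some point. Then $\inf\{f(x)\mid x\in D,\ \varphi(x)\le0\}=\inf_D(f+t\varphi)$ for some $t\ge0$.*

(iii) ([3, Theorem 2]) *Let $X$ be a Banach space, and let $D$ be a compact convex set disjoint from the closed convex set $A$. Then some $\ell$ supports $A$ and is positive on $D$.*

## 3 A Reduction Theorem for Several Surrogate Constraints

The following fact is known from the theory of naturally quasiconvex maps, see [6, 23]. We include a proof.

**Lemma 3.1.** *Let $D$ be convex, and let $h:D\to\mathbb R^k$ be continuous. If $\mu\cdot h$ is quasiconvex for each $\mu\in\mathbb R^k_+$, then $h(D)+\mathbb R^k_+$ is convex.*

*Proof.* Let $a,b\in D$, and put $x_t=(1-t)a+tb$ and $z_s=(1-s)h(a)+sh(b)$. The set
$$\Gamma=\{(t,s)\in[0,1]^2\mid h(x_t)\le z_s\}$$
is compact, and each section $\Gamma_t$ is an interval. Each $\Gamma_t$ is nonempty. Otherwise, we could separate $h(x_t)$ strictly from $[h(a),h(b)]-\mathbb R^k_+$. This would give $\mu\ge0$ with $\mu\cdot h(x_t)>\max\{\mu\cdot h(a),\mu\cdot h(b)\}$, contrary to quasiconvexity.

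Fix $s\in[0,1]$. The closed sets $\{t\mid\Gamma_t\cap[0,s]\ne\emptyset\}$ and $\{t\mid\Gamma_t\cap[s,1]\ne\emptyset\}$ cover $[0,1]$, and they contain $0$ and $1$, respectively. They therefore have a common point $t$. Then $s\in\Gamma_t$, that is, $z_s\in h(D)+\mathbb R^k_+$. □

We call $(\nu_1,\dots,\nu_j)\in(K^+)^j$ *reducing* if $\nu_ig\ge0$ on $B_{(\nu_1,\dots,\nu_{i-1})}$ for each $i$. Appending zeros preserves this property. Being reducing does not involve the objective. The next theorem shows that all but one of the surrogate constraints can always be taken to be of this kind.

**Theorem 3.2.** *Let $f$ be usc quasiconvex, and let $\Lambda\in(K^+)^k$. Then there are a reducing tuple $(\nu_1,\dots,\nu_{k-1})$ and $\lambda\in K^+$ such that*
$$\inf\{f(x)\mid x\in B_{(\nu_1,\dots,\nu_{k-1},\lambda)}\}\ \ge\ \inf_{B_\Lambda}f .$$

*Proof.* Let $\Lambda=(\lambda_1,\dots,\lambda_k)$ and $h=(\lambda_1g,\dots,\lambda_kg)$. The set $U=\{f<\inf_{B_\Lambda}f\}$ is open, convex and disjoint from $B_\Lambda$. It suffices to find $j\le k-1$, a reducing tuple $(\nu_1,\dots,\nu_j)$ and $\lambda\in K^+$ such that $U\cap B_{(\nu_1,\dots,\nu_j,\lambda)}=\emptyset$.

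For a reducing tuple of length $j$, write
$$D_j=B_{(\nu_1,\dots,\nu_j)},\qquad W_j=\{\mu\in\mathbb R^k\mid\mu\cdot h=0\text{ on }D_j\}.$$
Suppose that we have such a tuple with $j\le k-1$ and $\dim W_j\ge j$. The empty tuple is one. If $U\cap D_j=\emptyset$, we stop with $\lambda=0$.

Otherwise, put $Z=\operatorname{co}h(U\cap D_j)$. By Lemma 3.1, $Z\subset h(U\cap D_j)+\mathbb R^k_+$. Since $U\cap B_\Lambda=\emptyset$, the set $Z$ is disjoint from $-\mathbb R^k_+$. Lemma 2.2 (i) gives $\mu\in\mathbb R^k_+$ such that $\varphi=\mu\cdot h$ is nonnegative on $U\cap D_j$ and positive at some point of this set. If $\varphi>0$ on all of $U\cap D_j$, we stop with $\lambda=\sum_i\mu_i\lambda_i$.

In the remaining case, $\varphi(x)=0$ for some $x\in U\cap D_j$. If $\varphi(y)<0$ for some $y\in D_j$, then (Q) gives $\varphi<0$ on $(x,y)$. This is impossible, because $(x,y)$ meets $U\cap D_j$. Hence $\varphi\ge0$ on $D_j$, and $\nu_{j+1}=\sum_i\mu_i\lambda_i$ extends the reducing tuple. Moreover,
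$$W_j\subset W_{j+1},\qquad \mu\in W_{j+1}\setminus W_j,\qquad x\in U\cap D_{j+1}.$$
Thus $\dim W_{j+1}\ge j+1$. If $j+1=k$, then $W_k=\mathbb R^k$, so $h(x)=0$ and $x\in U\cap B_\Lambda$, a contradiction. Therefore $j+1\le k-1$, and we may repeat the step. The construction must stop at some $j\le k-1$. □

We next choose the reducing tuple canonically. Define the *facial reduction sequence* of the system by $C_0=C$ and
$$R_j=\{\lambda\in K^+\mid\lambda g\ge0\text{ on }C_j\},\qquad C_{j+1}=\{x\in C_j\mid\lambda g(x)=0\text{ for all }\lambda\in R_j\}.$$
These sets decrease and contain $A$. Only the ground set is reduced, while $K$ stays fixed.

**Lemma 3.3.** *Every reducing tuple $N$ of length $j$ satisfies $B_N\supset C_j$. If $Y$ is a separable normed space, there are $\bar\nu_1,\bar\nu_2,\dots$ such that, for each $j$, the tuple $(\bar\nu_1,\dots,\bar\nu_j)$ is reducing and $B_{(\bar\nu_1,\dots,\bar\nu_j)}=C_j$.*

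*Proof.* If $B_{(\nu_1,\dots,\nu_j)}\supset C_j$, then $\nu_{j+1}\in R_j$. The first statement follows by induction.

For the second, $R_j$ is a $w^*$-closed convex cone. Its intersection with the unit ball is $w^*$-compact and metrizable, so it has a $w^*$-dense sequence $(\lambda_i)$. Put $\bar\nu_{j+1}=\sum_i2^{-i}\lambda_i\in R_j$. For $x\in C_j$, we have $\bar\nu_{j+1}g(x)\le0$ if and only if $\lambda_ig(x)=0$ for all $i$. This holds if and only if $x\in C_{j+1}$. □

**Theorem 3.4.** *Assume (Q), let $Y$ be a separable normed space, and let $k\ge1$. For each usc quasiconvex $f$,*
$$\sup_{\Lambda\in(K^+)^k}\inf_{B_\Lambda}f=\sup_{\lambda\in K^+}\inf\{f(x)\mid x\in C_{k-1},\ \lambda g(x)\le0\},$$
*and one supremum is attained if and only if the other is. Consequently:*

(i) *$(\mathrm{SD}_k)$ holds if and only if S-CCCQ holds over $C_{k-1}$;*

(ii) *$(\mathrm{MD}_k)$ holds if and only if S-BCQ holds over $C_{k-1}$.*

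*Proof.* By Theorem 3.2 and the first part of Lemma 3.3, each value on the left is at most some value on the right. By the second part, each value on the right occurs on the left, with $\Lambda=(\bar\nu_1,\dots,\bar\nu_{k-1},\lambda)$. Statements (i) and (ii) follow from Lemma 2.1. □

For convex constraints, we obtain the exact relation with Lagrange duality.

**Corollary 3.5.** *In Theorem 3.4, let $g$ be $K$-convex. Then*
$$S(C_{k-1})=L(C_{k-1})\cup E(C_k). \tag{3.1}$$
*Moreover, for each real-valued continuous convex $f$,*
$$\sup_{\Lambda\in(K^+)^k}\inf_{B_\Lambda}f=\max\Big\{\sup_{\lambda\in K^+}\inf_{C_{k-1}}(f+\lambda g),\ \inf_{C_k}f\Big\}.$$

*Proof.* Let $\lambda\in K^+$ and $D=\{x\in C_{k-1}\mid\lambda g(x)\le0\}$. If $\lambda\in R_{k-1}$, then $D\supset C_k$, with equality for $\lambda=\bar\nu_k$. Otherwise, Lemma 2.2 (ii) gives $t\ge0$ with $\inf_Df=\inf_{C_{k-1}}(f+t\lambda g)$. In all cases, $\inf_Df\ge\inf_{C_{k-1}}(f+\lambda g)$.

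These facts and Theorem 3.4 give the second formula. Applied to $f=-\ell$, they give (3.1). □

Now let $Y$ be finite-dimensional. The subspace $\{\lambda\in Y^*\mid\lambda g=0\text{ on }C_j\}$ grows strictly whenever $C_{j+1}\ne C_j$. Hence there is a least $d\le\dim Y$ with $C_{d+1}=C_d$, and $C_j=C_d$ for all $j\ge d$. We call $d$ the *singularity degree* of the system.

**Corollary 3.6.** *Assume (Q), let $Y$ be finite-dimensional, and let $K$ be polyhedral. Then S-CCCQ holds over $C_d$, and hence $(\mathrm{SD}_{d+1})$ holds. If $g$ is $K$-convex, then CCCQ holds over $C_d$.*

*Proof.* Let $\Lambda$ list finitely many generators of $K^+$, padded with zeros to a length $k>d$. Then $B_\Lambda=A$, so $(\mathrm{SD}_k)$ holds. Since $C_{k-1}=C_d$, Theorem 3.4 gives the first statement. The second follows from (3.1), because $E(C_{d+1})=E(C_d)\subset L(C_d)$. □

The last statement of Corollary 3.6 is a form of the classical regularization theorem [1, 4].

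## 4 The Least Number of Surrogate Constraints

In this section, we show for two classes of systems that at least $d$ surrogate constraints are necessary. We also decide when $d$ suffice.

First, let $X=C=\mathbb R^n$ and $K=\mathbb R^m_+$, and let $g_1,\dots,g_m$ be convex and real-analytic. Then each $C_j$ is affine. Indeed, if $C_j$ is affine, then the convex set $C_{j+1}$ is the zero set of an analytic function on $C_j$. It therefore contains the line through any two of its points. For $x\in A$, consider the polyhedral cone
$$T_k(x)=(C_{k-1}-x)^\perp+\Big\{\sum_{i:\,g_i(x)=0}\lambda_i\nabla g_i(x)\ \Big|\ \lambda_i\ge0\Big\}$$
and the condition
$$(C_k-x)^\perp\subset T_k(x). \tag{4.1}$$
Once $C_{k-1}$, $C_k$ and the gradients are known, (4.1) can be tested by linear programming.

**Theorem 4.1.** *Let $g_1,\dots,g_m$ be convex and real-analytic on $X=C=\mathbb R^n$, let $K=\mathbb R^m_+$, and let $k\ge1$. The following statements are equivalent:*

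(i) *$(\mathrm{SD}_k)$ holds;*

(ii) *$(\mathrm{MD}_k)$ holds;*

(iii) *$A=C_k$, or CCCQ holds over $C_{k-1}$;*

(iv) *either $k>d$, or else $k=d$ and one of the following holds: $A=C_d$, or (4.1) holds at some $x\in A$.*

*Proof.* Let $x\in A$ and $\ell(x)=0$. If $\ell\le\lambda g$ on $C_{k-1}$, then $\lambda g(x)=0$, and $x$ minimizes $\lambda g-\ell$ on $C_{k-1}$. This fact and the gradient inequality give
$$\ell\in L(C_{k-1})\iff\nabla\ell\in T_k(x). \tag{4.2}$$

*Claim: if (4.1) holds at some $x\in A$, then $k\ge d$ and CCCQ holds over $C_{k-1}$.*

Each element of $E(C_k)$ is a nonpositive constant on the affine set $C_k$. Hence (4.1) and (4.2) give $E(C_k)\subset L(C_{k-1})$.

Suppose that $\ell\le\lambda g$ on $C_k$, with $\lambda\ge0$. By the sandwich theorem, there is $\ell'\in E(C_k)$ with $\ell\le\lambda g+\ell'$ on $\mathbb R^n$. Choosing $\lambda'\ge0$ with $\ell'\le\lambda'g$ on $C_{k-1}$, we get
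$$\ell\le(\lambda+\lambda')g\quad\text{on }C_{k-1}. \tag{4.3}$$
Thus $L(C_k)\subset L(C_{k-1})$.

Now apply (4.3) with $\ell=0$ and $\lambda\in R_k$. We obtain $\lambda+\lambda'\in R_{k-1}$, so $\lambda g=-\lambda'g$ on $C_k$. Hence $\lambda g$ is concave and nonnegative on the affine set $C_k$, and is therefore constant there. The constant is $0$, since $A\subset C_k$. It follows that $C_{k+1}=C_k$, so $k\ge d$. By Corollary 3.6, $E(A)=L(C_k)\subset L(C_{k-1})$. This proves the claim.

The claim and Corollary 3.6 show that (iv) implies (iii). By Theorem 3.4 and (3.1), (iii) implies (i). Clearly, (i) implies (ii).

Assume (ii). If $A=C_k$, then $C_{k+1}=C_k$, and (iv) holds. Otherwise, take $y\in C_k\setminus A$, and let $x$ be its nearest point in $A$. For $a\in(C_k-x)^\perp$ and $\varepsilon>0$, the function
$$\ell(z)=\langle a+\varepsilon(y-x),\,z-x\rangle$$
supports $A$ at $x$ and is positive at $y$. By Theorem 3.4 (ii) and (3.1), it belongs to $L(C_{k-1})$. By (4.2), $a+\varepsilon(y-x)\in T_k(x)$. This cone is closed, so $a\in T_k(x)$. Hence (4.1) holds, and the claim gives (iv). □

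For $k=1$, this is a dichotomy. A finite convex analytic system has surrogate strong duality for all objectives only if it already satisfies CCCQ, or if a single aggregated inequality defines $A$.

Next, let $C\subset\mathbb R^n$ be a closed convex cone, let $K=\{0\}\subset\mathbb R^m$, and let $g$ be affine. An affine function that is nonnegative on a cone and vanishes at one of its points is linear. Hence each $C_j$ is a face of $C$, and the reducing tuples are the usual facial reduction sequences. By Lemma 3.3, $d$ is the singularity degree in the usual sense of [20].

**Theorem 4.2.** *Let $C\subset\mathbb R^n$ be a closed convex cone all of whose faces are exposed, let $K=\{0\}\subset\mathbb R^m$, let $g$ be affine, and let $k\ge1$. The following statements hold:*

(i) *$(\mathrm{SD}_k)$ holds if and only if $A=C_k$ or CCCQ holds over $C_{k-1}$;*

(ii) *$(\mathrm{MD}_k)$ implies $k\ge d$.*

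*In particular, the least $k$ satisfying $(\mathrm{SD}_k)$ is $d$ or $d+1$.*

*Proof.* Sufficiency in (i) follows from (3.1), and (ii) is clear when $A=C_k$. So assume that there is $y\in C_k\setminus A$. Since $K^+=\mathbb R^m$, there is $w=\lambda g$ with $w(y)>0$. The affine function $w$ vanishes on $A$, and $-w\in L(C_{k-1})$.

Let $\ell\in E(A)$. For large $t$, we have $\ell+tw\in E(A)\setminus E(C_k)$. Under $(\mathrm{SD}_k)$, Theorem 3.4 and (3.1) give $\ell+tw\in L(C_{k-1})$. Adding $-tw$ gives $\ell\in L(C_{k-1})$. This proves (i).

If $\ell$ supports $A$, then so does $\ell+tw$. Hence, under $(\mathrm{MD}_k)$, the same argument puts every supporting $\ell$ in $L(C_{k-1})$. Let $F$ be the smallest face of $C$ containing $A$. Choose a linear $\ell\ge0$ on $C$ with $F=\{x\in C\mid\ell(x)=0\}$. This $\ell$ vanishes on $A$, so $0\le\ell\le\lambda'g$ on $C_{k-1}$ for some $\lambda'$. Therefore $\lambda'\in R_{k-1}$ and $C_k\subset F$. Every $C_j$ is a face containing $A$, so $C_k=F=C_{k+1}$. This proves (ii).

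The last statement follows from (ii) and Corollary 3.6. □

**Remark 4.3.** Theorem 4.2 applies to semidefinite programs in standard form. There, CCCQ over $C_{k-1}$ can be tested by the criterion of [15]. Moreover, (ii) and Sturm's theorem [20] show that $(\mathrm{MD}_k)$ implies a Hölder error bound with exponent $2^{-k}$ on bounded sets.

## 5 Verifying the Constraint Qualification for Surrogate Duality

In this section, we take $k=1$ and begin with differentiable constraints.

Let $X$ be a Banach space, and let $g_1,\dots,g_m$ be continuous, convex and Gâteaux differentiable. Put
$$I_0=\{i\mid g_i=0\text{ on }A\}.$$
For $i\in I_0$, let $\hat g_i$ be the affine tangent of $g_i$ at a point $x\in A$. It does not depend on $x$. Indeed, for $x'\in A$, the function $g_i$ vanishes on $[x,x']$. Hence the minorant $\hat g_i$ also touches $g_i$ at $x'$, and so is the tangent there. For $i\notin I_0$, let $\hat g_i=g_i$. Define
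$$\hat A=\{x\in C\mid\hat g_i(x)\le0,\ i=1,\dots,m\}\supset A .$$

**Theorem 5.1.** *Let $X$ be a Banach space, let $K=\mathbb R^m_+$, and let each $g_i$ be continuous, convex and Gâteaux differentiable. Assume that $A\cap\operatorname{int}C\ne\emptyset$. The following statements are equivalent:*

(i) *S-CCCQ holds;*

(ii) *S-BCQ holds;*

(iii) *$\hat A\cap C_1=A$, and $\hat A\cup C_1$ is convex.*

*Proof.* Clearly, (i) implies (ii).

Assume (ii), and let $\ell$ support $A$ at $x$. By (3.1), either $\ell\in E(C_1)$, or $\ell\le\lambda g$ on $C$ for some $\lambda\ge0$. In the second case, $\lambda g-\ell$ attains its minimum $0$ over $C$ at $x$. The convex function $\lambda\hat g-\ell$ has the same value and derivative at $x$, so it is also nonnegative on $C$. Thus $\ell\in E(\hat A)$.

Consequently, no supporting $\ell$ is positive at both a point $p\in\hat A$ and a point $q\in C_1$. By Lemma 2.2 (iii), every such segment $[p,q]$ contains a point $a\in A$. Taking $p=q$ gives $\hat A\cap C_1=A$. In general,
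$$[p,q]=[p,a]\cup[a,q]\subset\hat A\cup C_1 .$$
This proves (iii).

Assume (iii). We first show that $E(\hat A)\subset L(C)$. By averaging, there is $x_0\in A\cap\operatorname{int}C$ with $g_i(x_0)<0$ for all $i\notin I_0$. If $\lambda\ge0$ and $\lambda\hat g\ge0$ on $C$, then $\lambda_i=0$ for $i\notin I_0$. Hence $\lambda\hat g$ is affine and attains its minimum $0$ over $C$ at an interior point, so it vanishes identically. The system $\hat g$ therefore has singularity degree $0$. By Corollary 3.6, each $\ell\in E(\hat A)$ satisfies $\ell\le\lambda\hat g\le\lambda g$ on $C$ for some $\lambda\ge0$.

Now let $\ell\in E(A)$. Suppose that $\ell(p)>0$ and $\ell(q)>0$, with $p\in\hat A$ and $q\in C_1$. The segment $[p,q]$ is covered by the closed sets $\hat A$ and $C_1$, so it meets their intersection $A$. This contradicts $\ell\le0$ on $A$. Hence $\ell\in E(\hat A)\cup E(C_1)\subset S(C)$, and (i) holds. □

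Semidefinite constraints behave differently. Let $\mathcal S^r$ be the space of symmetric $r\times r$ matrices. Let $p,r,s\ge1$, and let $P:\mathbb R^p\to\mathbb R^{r\times s}$ be linear. On $X=\mathcal S^r\times\mathbb R^p\times\mathbb R$, consider
$$C=\{(Z,u,t)\mid t\ge\|u\|^2\},\qquad K=\mathcal S^{r+s}_+,\qquad g(Z,u,t)=-\begin{pmatrix}Z&P(u)\\P(u)^{\top}&-tI\end{pmatrix}. \tag{5.1}$$
The bilinear map $(\xi,u)\mapsto\xi^\top P(u)$ is called *nonsingular* if it vanishes only when $\xi=0$ or $u=0$.

**Theorem 5.2.** *The system (5.1) satisfies $(\mathrm{SD}_2)$, does not satisfy CCCQ, and has $A\ne C_1$. Moreover, the following statements are equivalent:*

(i) *S-CCCQ holds;*

(ii) *S-BCQ holds;*

(iii) *the map $(\xi,u)\mapsto\xi^\top P(u)$ is nonsingular.*

*Proof.* We have $A=\{(Z,0,0)\mid Z\succeq0\}$. For $\lambda=\begin{pmatrix}R&W\\W^\top&V\end{pmatrix}\succeq0$,
$$\lambda g=-\langle R,Z\rangle-2\langle W,P(u)\rangle+t\operatorname{tr}V .$$
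Since $Z$ is free in $C$, this function is nonnegative on $C$ exactly when $R=0$, which forces $W=0$. Hence $C_1=\{(Z,0,0)\mid Z\in\mathcal S^r\}\ne A$.

The elements of $E(A)$ are
$$\ell=-\langle R,Z\rangle+\langle c,u\rangle+\gamma t-\alpha,\qquad R\succeq0,\ \alpha\ge0 .$$
Such an $\ell$ lies in $E(C_1)$ if and only if $R=0$. It always lies in $L(C_1)$, by the multiplier $\operatorname{diag}(R,0)$. Thus $(\mathrm{SD}_2)$ holds.

Suppose that $\xi^\top P(u_0)=0$ with $u_0\ne0$, where $\xi=0$ is allowed. We claim that
$$\ell_0=-\xi^\top Z\xi+\langle u_0,u\rangle\notin L(C).$$
Indeed, $\ell_0\le\lambda g$ on $C$ forces $R=\xi\xi^\top$. Since $\lambda\succeq0$, it follows that $W=\xi\eta^\top$ for some $\eta$. Evaluating at $(0,\varepsilon u_0,\varepsilon^2\|u_0\|^2)$ gives $\varepsilon\le\varepsilon^2\operatorname{tr}V$ for all $\varepsilon>0$, which is false.

The choice $\xi=0$ shows that CCCQ fails. If (iii) fails, we may choose $\xi\ne0$. Then $\ell_0$ supports $A$ and lies outside $L(C)\cup E(C_1)$, so (ii) fails by (3.1). Hence (ii) implies (iii).

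Assume (iii), and let $\ell\in E(A)$ have $R\ne0$. The map $u\mapsto RP(u)$ is injective, so its adjoint is surjective. Hence there is $N\in\mathbb R^{r\times s}$ with $-2\langle RN,P(u)\rangle=\langle c,u\rangle$ for all $u$. The matrix
$$\lambda=\begin{pmatrix}R&RN\\N^\top R&N^\top RN+|\gamma|I\end{pmatrix}$$
is positive semidefinite. Since $t\ge0$ on $C$, we have $\ell\le\lambda g$ on $C$. By (3.1), (i) holds. Finally, (i) implies (ii). □

For example, when $p=r=s$, some choice of $P$ satisfies S-CCCQ if and only if $p\in\{1,2,4,8\}$. This is the theorem on real division algebras [5, 10]. When $r=s$, the largest possible $p$ is the Radon–Hurwitz number of $s$, by Adams' theorem [2].

Let $\exists\mathbb R$ and $\forall\mathbb R$ denote the classes of problems that reduce in polynomial time to the existential and the universal theory of the reals, respectively. We use two known results.

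- **(S)** Deciding whether a system of rational polynomials of degree at most two has a common zero in the closed unit ball is $\exists\mathbb R$-complete [19].
- **(R)** To each semidefinite system one can associate, in polynomial time, a second one that is feasible exactly when the first is infeasible. Its coefficients are affine functions of those of the first [17].

**Theorem 5.3.** *An instance consists of affine symmetric-matrix-valued maps $H,G$ on $\mathbb R^n$ with rational coefficients, a rational point at which $H\succ0$, and a rational point at which $H\succeq0$ and $G\succeq0$. Put $C=\{x\mid H(x)\succeq0\}$ and $g=-G$, and let $K$ be the positive semidefinite cone.*

*Deciding S-CCCQ is $\forall\mathbb R$-complete, and deciding S-BCQ is $\forall\mathbb R$-hard. Both hardness statements hold even for instances satisfying $(\mathrm{SD}_2)$.*

*Proof.* *Hardness.* We use the standard passage from quadratic to bilinear equations; see also [13]. Take a system as in (S), in the variables $z$. Homogenize it with a variable $z_0$, and add the equation $\|z\|^2+z_1^2=z_0^2$, where $z_1$ is new. We obtain quadratic forms $u^\top Q_ju$ in $u=(z,z_0,z_1)$. They have a common nonzero zero exactly when the original system has a zero in the unit ball.

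Define $P$ by
$$\xi^\top P(u)=\Big((\xi_au_b-\xi_bu_a)_{a<b},\ (\xi^\top Q_ju)_j\Big).$$
For nonzero $\xi$ and $u$, this vanishes exactly when $\xi$ is parallel to $u$ and all $u^\top Q_ju$ vanish. The system (5.1) is an instance, with $H=\begin{pmatrix}t&u^\top\\u&I\end{pmatrix}$ and the points $(0,0,1)$ and $(0,0,0)$. By Theorem 5.2, it satisfies S-CCCQ, or equivalently S-BCQ, exactly when the original system has no zero in the unit ball.

*Membership.* Since $H$ is strictly feasible, an affine function is nonnegative on $C$ exactly when it equals $\langle M,H(\cdot)\rangle+\beta$ for some $M\succeq0$ and $\beta\ge0$. By (3.1), S-CCCQ fails if and only if there are $\ell$ and $y\in C$ such that $\ell(y)>0$ and each of the following semidefinite systems is infeasible:

1. $H(x)\succeq0$, $G(x)\succeq0$, $\begin{pmatrix}\ell(x)&1\\1&\tau\end{pmatrix}\succeq0$, in the unknowns $x,\tau$;
2. $\lambda\succeq0$, $M\succeq0$, $\beta\ge0$, $\lambda g-\ell=\langle M,H(\cdot)\rangle+\beta$, in the unknowns $\lambda,M,\beta$;
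3. $\lambda\succeq0$, $M\succeq0$, $\beta\ge0$, $\lambda g=\langle M,H(\cdot)\rangle+\beta$, $\lambda g(y)=1$, in the same unknowns.

Indeed, the three infeasibilities express $\ell\in E(A)$, $\ell\notin L(C)$ and $y\in C_1$, respectively. Apply (R) to each system, and write each positive semidefinite matrix as a product $NN^\top$. This gives an existential sentence of polynomial size expressing the failure of S-CCCQ. □

## 6 Comparisons

We first compare Theorem 5.3 with Lagrange duality. For the same instances, CCCQ says that the system $\operatorname{diag}(H,G)\succeq0$ is well behaved in the sense of Pataki [15]. He proved that this property lies in $\mathrm{NP}\cap\mathrm{coNP}$ in the real number model. By Theorem 5.3, S-CCCQ has no analogous certificate, that is, no existential description computable in polynomial time, unless $\exists\mathbb R=\forall\mathbb R$.

Table 1 collects the results. Here $k^*$ is the least $k\ge1$ satisfying $(\mathrm{SD}_k)$, and each row carries the hypotheses of the result cited in it.

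| constraints | $k^*$ | when is $k^*=1$? |
|---|---|---|
| finitely many, satisfying (Q) (Corollary 3.6) | at most $d+1$ | S-CCCQ |
| convex differentiable (Theorem 5.1) | at most $d+1$ | $\hat A\cap C_1=A$ and $\hat A\cup C_1$ convex |
| convex analytic (Theorem 4.1) | $d$ or $d+1$ | CCCQ or $A=C_1$ |
| linear equations over a facially exposed cone (Theorem 4.2) | $d$ or $d+1$ | CCCQ or $A=C_1$ |
| linear matrix inequality over a spectrahedron (Theorem 5.3) | may not exist (Example 6.5) | $\forall\mathbb R$-complete to decide |

Table 1 The least number of surrogate constraints

The following examples show the scope of the results and the role of their hypotheses.

**Example 6.1** (Nonconvex constraints satisfying (Q))**.** On $\mathbb R^n$, let $g_i(x)=b_i-\exp(-\|x-a_i\|^2)$ with $\|a_i\|^2\le1/2$, and let $K=\mathbb R^m_+$. For nonzero $\lambda\ge0$, the Hessian of $\log\sum_i\lambda_i\exp(-\|x-a_i\|^2)$ is $-2I+4\Sigma(x)$. Here $\Sigma(x)$ is the covariance matrix of a probability distribution on the points $a_i$, so $\Sigma(x)\preceq I/2$. Hence $\lambda g$ is a strictly increasing function of a convex function, and (Q) holds.

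**Example 6.2** (Both $d$ and $d+1$ occur)**.** Let $d\ge1$. On $\mathbb R^{d+1}$, let $g_1=x_1^2$ and $g_j=x_j^2-x_{j-1}$ for $2\le j\le d$. Considering gradients at the origin gives $C_j=\{x_1=\dots=x_j=0\}$ for $j\le d$. Thus $A=C_d$ and $k^*=d$.

Now add $g_{d+1}=x_{d+1}$. The sets $C_j$ do not change, but $A\ne C_d$ and $e_d\notin T_d(x)$ for every $x\in A$. Hence $k^*=d+1$, which is the total number of constraints.

**Example 6.3** (Analyticity is needed in Theorem 4.1)**.** On $\mathbb R$, let $\varphi(x)=\min\{x,0\}^2$.

For $g=(\varphi,\,x-1)$, we have $C_1=[0,\infty)$ and $\hat A=(-\infty,1]$. By Theorem 5.1, S-CCCQ holds, although $A\ne C_1$ and CCCQ fails.

For $g=(\varphi,\,x,\,-x)$, we have $C_1=[0,\infty)$ and $C_2=\{0\}$. Thus $d=2$, while $k^*=1$.

**Example 6.4** (S-BCQ and not S-CCCQ, for one $3\times3$ matrix inequality)**.** Let $C=\{(y_1,y_2,u,t)\mid t\ge u^2\}$, $K=\mathcal S^3_+$, and
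$$g=-\begin{pmatrix}y_1&1&u\\1&y_2&0\\u&0&-t\end{pmatrix}.$$
Then $C_1=\{u=t=0\}$, and $A$ is the part of $C_1$ where $y_1>0$ and $y_1y_2\ge1$.

A supporting function outside $E(C_1)$ has the form
$$\ell=2ab-a^2y_1-b^2y_2+cu+\gamma t,\qquad a,b>0 .$$
It satisfies $\ell\le\lambda g$ on $C$ for $\lambda=\zeta\zeta^\top+|\gamma|e_3e_3^\top$, where $\zeta=(a,-b,-c/(2a))$. Hence S-BCQ holds.

On the other hand, $u-y_2\in E(A)\setminus E(C_1)$. A Lagrange multiplier for this function must have $\lambda_{11}=0$, and hence a zero first row. This would give $u\le\lambda_{33}u^2$ for all $u$, which is false. By (3.1), S-CCCQ fails. Thus the equivalence of (i) and (ii) in Theorem 5.1 does not extend to semidefinite constraints over a spectrahedron.

**Example 6.5** (No number of surrogate constraints suffices)**.** Let $C=X=\mathbb R$, $K=\mathcal S^2_+$, and $g(x)=-\begin{pmatrix}1&x\\x&0\end{pmatrix}$. Each $\lambda g$ is affine, so $C_j=\mathbb R$ for all $j$. The function $\ell(x)=x$ lies in $E(A)$ but not in $L(\mathbb R)$. By Theorem 3.4 and (3.1), $(\mathrm{SD}_k)$ fails for every $k$. Hence polyhedrality cannot be dropped from Corollary 3.6.
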